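\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ec}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sn}{\mathsf{n}}

\title{The Number of Switches in Stochastic Control\\ with Incommensurate Delays in the Control}
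\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many times a control must switch in order to be $\eps$-optimal when the dynamics and the running cost depend on the control through finitely many constant delays. The coefficients are bounded, Lipschitz in the path of the state, $1/2$-H\"older in time and measurable in the control, and the terminal cost is Lipschitz. Let $d$ be the rational rank of the delays and $\nu$ their Diophantine exponent. If the volatility is not controlled, we prove that the worst-case growth exponent of the number of switches in $1/\eps$ is $\max\{d+1,\nu\}$. If it is controlled, the exponent is $2\max\{d,\nu\}$ for all delays with $d\ge3$ and for almost every pair of delays; otherwise we give two-sided bounds. Where the exponent is determined, we also find the exact worst-case order of convergence of piecewise constant controls on uniform grids.
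\end{abstract}

\section{Introduction}

Decisions that keep acting after a fixed lag are common in applications of stochastic control. Advertising and interbank lending are two examples, see \cite{GM,CFMS}. Saporito \cite{Sap} developed dynamic programming for a general class of such problems, in which the coefficients depend on the whole path of the control. The basic case is
\[
dx_t=b(X_t,\al_t,\al_{t-\tau_1},\dots,\al_{t-\tau_m})\,dt+\sigma(X_t,\al_t,\al_{t-\tau_1},\dots,\al_{t-\tau_m})\,dw_t,
\]
where $X_t$ is the path of the state up to time $t$. His use of functional It\^o calculus requires c\`adl\`ag controls. He regards this as a mild restriction in practice and leaves open whether it changes the value.

For pointwise delays it does not change the value, and we ask the quantitative question instead: \emph{how many jumps does a piecewise constant c\`adl\`ag control need in order to be $\eps$-optimal?} The difficulty can be seen in
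\[
dx_t=\al_t(\al_{t-\tau_1}+\al_{t-\tau_2})\,dt+dw_t,\qquad \al_t\in\{-1,1\}.
\]
To push $x$ down, the control should change sign under a shift by either delay. It should then change sign under a shift by $n_1\tau_1+n_2\tau_2$ whenever $n_1+n_2$ is odd. If $\tau_1/\tau_2$ is irrational, such shifts can be arbitrarily small.

Our main result, Theorem \ref{thm:main}, gives the worst-case growth of the number of switches for bounded coefficients that are Lipschitz in the state and $1/2$-H\"older in time. For almost every choice of $m\ge2$ delays, it reads as follows, up to $o(1)$ in the exponents.
\begin{center}
\begin{tabular}{lcc}
 & switches for accuracy $\eps$ & error on a grid of mesh $h$\\ \hline
uncontrolled volatility & $\eps^{-(m+1)}$ & $h^{1/(m+2)}$\\
controlled volatility & $\eps^{-2m}$ & $h^{1/(2m+2)}$
\end{tabular}
\end{center}
For two delays whose ratio is a Liouville number, there is no polynomial bound, even with four actions and no state.

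Rates of approximation by piecewise constant controls are known when the control is not delayed. For Markovian problems, Krylov \cite{Kry} obtained the order $1/6$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $1/4$. The estimate of order $1/3$ for small switching costs in \cite{BJ} corresponds to $\eps^{-2}$ switches. For path-dependence in the state, see \cite{FR} and the recent work \cite{BCLR}, which proves the order $1/4$ for uncontrolled volatility under a convexity condition. Our lower bounds show that no fixed order survives once the control is delayed.

For delayed controls, the results we know are qualitative. Kushner \cite{Kus} proved the convergence of Markov chain approximations. The closest work is the deterministic relaxation theory of Rosenblueth and Vinter \cite{RV} and of Warga and Zhu \cite{WZ}. In this line of work, incommensurate delays are handled by simultaneous rational approximation, see also \cite{BV}. To our knowledge, the number of switches has not been studied for such problems.

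Our approach is to sample a given control at random times that almost commute with the delays. The sampling uses Matheron's dead leaves model \cite{Mat}, with the overlap estimate familiar from min-wise hashing \cite{Bro}. It plays the role of a quantitative Rokhlin lemma for commuting translations \cite{KW}. Controlled volatility also requires a coupling that lets the controller see the original noise a short time ahead. The lower bounds come from a problem in which the control must respect the delays and be spread over many values.

The paper is organized as follows. The rest of this introduction collects the arithmetic we need. Section \ref{sec:setting} states the main result, and Sections \ref{sec:combs}--\ref{sec:vol} prove the upper bounds. Section \ref{sec:lower} contains the lower bounds and an example with finitely many actions. Section \ref{sec:grid} treats uniform grids.

\subsection{A Crash Course in Diophantine Approximation}

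Fix delays $0<\tau_1<\dots<\tau_m=:\tau$. The group $\bZ\tau_1+\dots+\bZ\tau_m$ is free of some rank $d\ge1$. Choose a basis $\omega\in\bR^d$ of it and write $\tau_i=k_i\cdot\omega$. The vectors $k_1,\dots,k_m$ then generate $\bZ^d$. For $L\ge1$, let $B_L=\{k\in\bZ^d:|k|_\infty\le L\}$ and
\[
\psi(L)=\min_{k\in B_L\setminus\{0\}}|k\cdot\omega|,\qquad
\nu=\limsup_{L\to\infty}\frac{\log(1/\psi(L))}{\log L}.
\]
The \emph{Diophantine exponent} $\nu$ does not depend on the basis, and $\nu\ge d-1$ by the pigeonhole principle. By the Borel--Cantelli lemma, almost every vector of delays has $d=m$ and $\nu=m-1$. Algebraic delays have $\nu=d-1$, by a theorem of Schmidt \cite{Sch}. Two delays with a Liouville ratio have $\nu=\infty$.

Throughout, $c,C>0$ denote constants that may depend on the delays and on the data of the control problem, but not on the control or on $\eps,L,h$. Set
\[
P(L,\delta)=\#\{k\in B_L:|k\cdot\omega|\le\delta\}.
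\]
For each fixed $\delta>0$,
\begin{equation}\label{eq:count}
cL^{d-1}\le P(L,\delta)\le CL^{d-1}.
\end{equation}
For the upper bound, fix $d-1$ coordinates of $k$. For the lower bound, some interval of length $\delta$ contains $cL^{d-1}$ of the numbers $k\cdot\omega$ with $k\in\bZ^d\cap[0,L]^d$, and we take differences. We will also need to count points in thin slabs.

\begin{lemma}\label{lem:slab}
Fix $A\ge1$ and $\nu'$ with $\nu<\nu'<\infty$. There is $C$ such that, for all $L\ge1$,
\[
P(AL,A/L)\le C\left(L^{d-2}+L^{d-1-2(d-1)/(\nu'+1)}\right).
\]
\end{lemma}

\begin{proof}
If $d=1$, the left side is bounded. Let $d\ge2$, let $\cK=\{y\in\bR^d:|y|_\infty\le AL,\ |y\cdot\omega|\le A/L\}$, and let $F$ be the span of $\cK\cap\bZ^d$, of dimension $r$. If $r\le d-2$, a point of $F$ is determined by $r$ suitable coordinates, so the count is at most $CL^{d-2}$.

Otherwise, let $\mathsf v$ be the covolume of the lattice $\bZ^d\cap F$ in $F$. The parallelepiped spanned by $r$ independent points of $\cK\cap\bZ^d$ lies in $r\cK$ and contains a fundamental domain. Translating this domain by the points of $\cK\cap\bZ^d$ gives
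\[
\#(\cK\cap\bZ^d)\le(r+1)^r\,\mathrm{vol}_r(\cK\cap F)/\mathsf v .
\]
If $r=d$, this is at most $CL^{d-2}$. If $r=d-1$, let $\varpi>0$ be the length of the projection of $\omega$ on $F$. Then
\[
\mathrm{vol}_r(\cK\cap F)\le CL^{d-2}\min\{L,1/(L\varpi)\}.
\]
Minkowski's theorem gives a nonzero $k\in\bZ^d\cap F$ with $|k|\le C\mathsf v^{1/(d-1)}$. Since $c|k|^{-\nu'}\le|k\cdot\omega|\le\varpi|k|$, we have $1/\varpi\le C\mathsf v^\lambda$ with $\lambda=(\nu'+1)/(d-1)\ge1$. We conclude from
\[
\min\{L,\mathsf v^\lambda/L\}\le L^{1-1/\lambda}(\mathsf v^\lambda/L)^{1/\lambda}=\mathsf v L^{1-2/\lambda}.\qedhere
\]
\end{proof}

\section{Main results}

\subsection{Stochastic Control with Pointwise Delays}\label{sec:setting}

As in \cite{Sap}, $Y_t$ denotes a path on $[0,t]$, $y_s$ its value at time $s$, and $Y_{t,\delta}$ its flat extension to $[0,t+\delta]$. Matrices carry the Frobenius norm, and $|I|$ is the Lebesgue measure of $I\subset\bR$.

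Let $w$ be a Brownian motion on $[0,T]$, of any finite dimension, with augmented natural filtration $(\cF_t)$. A \emph{control} is a progressively measurable process $\al$ with values in a Borel subset $\cA$ of a Euclidean space. At negative times, all controls equal a fixed point of $\cA$. We write $\vec\al_t=(\al_t,\al_{t-\tau_1},\dots,\al_{t-\tau_m})$ and, for a fixed $x_0\in\bR^n$, consider
\begin{align}
dx_t&=b(X_t,\vec\al_t)\,dt+\sigma(X_t,\vec\al_t)\,dw_t,\label{eq:sde}\\
J(\al)&=\bE\left[g(X_T)+\int_0^Tf(X_t,\vec\al_t)\,dt\right],\qquad V=\inf_\al J(\al).\nonumber
\end{align}
We always assume that $g$ is Lipschitz in the supremum norm, and that each $\varphi\in\{b,\sigma,f\}$ is Borel and satisfies
\begin{equation}\label{eq:ass}
|\varphi(Y_t,\vec a)|\le K,\qquad
|\varphi(Y_t,\vec a)-\varphi(Y'_s,\vec a)|\le K\left(\|Y_{t,s-t}-Y_s'\|_\infty+\sqrt{s-t}\right)
\end{equation}
for all $t\le s$, all continuous paths and all $\vec a\in\cA^{m+1}$. No convexity or ellipticity is assumed.

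A \emph{step control} has right-continuous, piecewise constant paths. Let $\sn(\al)$ be its number of jumps in $(0,T]$. The quantity we study is
\[
N(\eps)=\inf\{\bE[\sn(\al)]:\ \al\text{ is a step control and }J(\al)\le V+\eps\}.
\]
A problem is of \emph{class $1$} if $\sigma$ does not depend on the control, and every problem is of \emph{class $2$}. For $\gamma=1,2$, the \emph{switching exponent} of the delays is
\[
s_\gamma=\sup\ \limsup_{\eps\to0}\frac{\log(1+N(\eps))}{\log(1/\eps)}.
\]
The supremum runs over all problems of class $\gamma$ with these delays, with any horizon, dimensions and action set.

\begin{theorem}[Switching Exponents]\label{thm:main}
For every finite set of delays,
\[
s_1=\max\{d+1,\nu\}
\]
and
\begin{equation}\label{eq:s2}
2\max\{d,\nu\}\le s_2\le2\max\left\{d,\ \nu,\ d+1-\frac{2(d-1)}{\nu+1}\right\}.
\end{equation}
In particular, $s_2=2\max\{d,\nu\}$ if $d\ge3$, or if $d=2$ and $\nu\notin(1,1+\sqrt2)$. The upper bounds are achieved with deterministic switching times.
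\end{theorem}

The proof is completed in Section \ref{sec:lower}. For the upper bounds we take $f=0$. This loses nothing, because $\int f\,dt$ can be added to the state as a coordinate without noise.

\subsection{Sampling a Control along Random Combs}\label{sec:combs}

Fix an integer $L\ge1$ and $0<h\le\min\{1,\psi(2L)\}$. The \emph{comb}
\[
\cC=\bigcup_{k\in B_L}[k\cdot\omega,\ k\cdot\omega+h)
\]
is a union of disjoint intervals, which we call its \emph{teeth}. Let $\mu(\delta)$ be $h$ times the largest number of teeth that an interval of length $\delta$ can meet. Then
\begin{equation}\label{eq:mu}
h\le\mu(\delta)\le hP(2L,\delta+h),\qquad\mu(T)\le L\mu(T/L).
\end{equation}

Let $H$ be a compact interval containing $[-\tau-1,T+1]-\cC$, and let $p_1,p_2,\dots$ be independent and uniform on $H$. We write $\Ec$ for the expectation over these variables. Each translate $p_j+\cC$ contains a given $t\in[-\tau,T]$ with probability $q=h\,\#B_L/|H|$.

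Let $\iota(t)$ be the first $j$ with $t\in p_j+\cC$, and let $\kappa(t)\in B_L$ index the tooth of this comb that contains $t$. The \emph{sampling time} is the left endpoint of that tooth:
\[
\theta(t)=p_{\iota(t)}+\kappa(t)\cdot\omega\in(t-h,t].
\]
We also set $E_j=\{t:\iota(t)=j\}$.

\begin{lemma}\label{lem:comb}
\begin{enumerate}
\item[(a)] For each $t$, $\theta(t)$ is uniform on $(t-h,t]$ and independent of $\iota(t)$, and $\Ec[\iota(t)]=1/q$.
\item[(b)] Almost surely, $(\iota,\kappa)$ is a right-continuous step function. Its expected number of jumps in $(0,T]$ is at most $2T/h$.
\item[(c)] For each $t\in[0,T]$, with probability at least $1-C/L$,
\begin{equation}\label{eq:equiv}
\iota(t-\tau_i)=\iota(t)\quad\text{and}\quad\kappa(t-\tau_i)=\kappa(t)-k_i\qquad\text{for all }i.
\end{equation}
On this event, $\theta(t-\tau_i)=\theta(t)-\tau_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
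(a) The index $\iota(t)$ is geometric. Given $\iota(t)=j$, the point $p_j$ is uniform on $t-\cC$.

(b) Each subinterval of length $h/2$ lies in a tooth of $p_j+\cC$ with positive probability. Hence finitely many combs cover $[-\tau,T]$, almost surely. If $t$ is a jump time and $j=\min\{\iota(t-),\iota(t)\}$, then $t$ is an endpoint of a tooth of the $j$th comb and lies in no earlier comb. The expected number of such endpoints in $(0,T]$ is at most
\[
\sum_{j\ge1}2\,\#B_L\,\frac{T}{|H|}(1-q)^{j-1}=\frac{2T}h .
\]

(c) Fix $i$ and put $U_k=t-k\cdot\omega-[0,h)$. The comb $p+\cC$ contains $t$ exactly when $p\in U_k$ for some $k\in B_L$. It contains $t-\tau_i$ exactly when $p\in U_k$ for some $k\in B_L+k_i$. The first $p_j$ that falls in the union of all these sets is uniform on that union. If it falls in a set $U_k$ with $k\in B_L\cap(B_L+k_i)$, then \eqref{eq:equiv} holds for this $i$. The failure probability is therefore at most $\#(B_L\triangle(B_L+k_i))/\#B_L\le C/L$.
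\end{proof}

\begin{lemma}\label{lem:var}
Let $\phi$ be a bounded Borel function of time with values in a Euclidean space. For every interval $I\subset[-\tau,T]$,
\begin{equation}\label{eq:var}
\Ec\left|\int_I(\phi_{\theta(t)}-\phi_t)\,dt\right|^2\le10\,\mu(|I|)\int_{I+[-h,0]}|\phi_t|^2dt .
\end{equation}
If $|\phi|\le K$ and $\mu(T)\le\eta\le1/2$, then
\begin{equation}\label{eq:max}
\Ec\sup_{0\le t\le T}\left|\int_0^t(\phi_{\theta(s)}-\phi_s)\,ds\right|^2\le C\eta\log^2(1/\eta).
\end{equation}
\end{lemma}

\begin{proof}
Put $Z=\int_I\phi_{\theta(t)}dt$, $\mu=\mu(|I|)$ and $\Sigma=\int_{I+[-h,0]}|\phi_t|^2dt$. By Lemma \ref{lem:comb}(a),
\[
\Ec Z=\int\phi_s\,\frac{|I\cap[s,s+h]|}h\,ds .
\]
The weight lies in $[0,1]$, vanishes outside $I+[-h,0]$, and equals $1_I$ outside two intervals of length $h$. Hence $|\Ec Z-\int_I\phi|^2\le2h\Sigma\le2\mu\Sigma$, and also $\int_I\Ec|\phi_{\theta(t)}|^2dt\le\Sigma$.

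For the variance we use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, which extends to countably many variables by martingale convergence. It states that $\Ec|Z-\Ec Z|^2\le\frac12\sum_j\Ec|Z-Z'_j|^2$, where $Z_j'$ is obtained by replacing $p_j$ with an independent copy. Let $E_j'$ be the set $E_j$ after this replacement. The function $\theta$ is unchanged outside $E_j\cup E_j'$, and $|I\cap(E_j\cup E_j')|\le2\mu$. By the Cauchy--Schwarz inequality and symmetry,
\[
\Ec|Z-Z_j'|^2\le8\mu\,\Ec\int_{I\cap(E_j\cup E_j')}|\phi_{\theta(t)}|^2dt .
\]
Given the original combs, $t\in E_j'$ has probability $q1_{\{j\le\iota(t)\}}$. Summing over $j$ and using Lemma \ref{lem:comb}(a),
\[
\Ec|Z-\Ec Z|^2\le4\mu\int_I\Ec\left[|\phi_{\theta(t)}|^2(1+q\iota(t))\right]dt\le8\mu\Sigma .
\]
This proves \eqref{eq:var}.

For \eqref{eq:max}, let $R=\lceil\log_2(1/\eta)\rceil$. Up to a remainder of length at most $T\eta$, each $[0,t]$ is a union of dyadic subintervals of $[0,T]$, at most one from each level $l=0,\dots,R$. The sum of \eqref{eq:var} over all intervals of level $l$ is at most $10\eta K^2(T+2^lh)\le C\eta$, because $h\le\eta$. The Cauchy--Schwarz inequality now gives the bound $C(R+1)^2\eta$.
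\end{proof}

Now fix a control $\al$ with state $x$. For $\varphi=b,\sigma$, write $\varphi_t=\varphi(X_t,\vec\al_t)$ if $t\ge0$ and $\varphi_t=0$ if $t<0$. For each realization of the combs, define
\[
\al'_t=\al_{\theta(t)},\qquad t\in[-\tau,T].
\]
Since $\theta(t)\le t$, this is an adapted step control with the prescribed value at negative times. It can only switch at the jump times of $\theta$.

Let $\cB$ be the set of $t\in[0,T]$ at which $t<h$ or \eqref{eq:equiv} fails. Then $\Ec|\cB|\le h+C/L$, and $\vec\al'_t=\vec\al_{\theta(t)}$ for $t\notin\cB$. By \eqref{eq:ass}, every continuous path $X'$ satisfies
\begin{equation}\label{eq:compare}
|\varphi(X'_t,\vec\al'_t)-\varphi_{\theta(t)}|\le K\|X'_t-X_t\|_\infty+Ko_t+2K1_\cB(t).
\end{equation}
Here $o_t$ is $\sqrt h$ plus the oscillation of $x$ on $[(t-h)^+,t]$, so $\bE[o_t^2]\le Ch$. We abbreviate
\[
\Gamma=\bE\sup_{t\le T}\left|\int_0^t(b_{\theta(s)}-b_s)\,ds\right|^2 ,
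\]
which is a function of the combs.

\subsection{Uncontrolled Volatility}

\begin{theorem}\label{thm:drift}
Consider a problem of class $1$. For every small $\eps>0$, there is an $\eps$-optimal step control whose jumps lie in a deterministic set of at most
\[
C\left(\frac{\log^2(1/\eps)}{\eps^{d+1}}+\frac1{\psi(C/\eps)}\right)
\]
points.
\end{theorem}

\begin{proof}
Take $\al$ with $J(\al)\le V+\eps$, and set
\[
L=\lceil1/\eps\rceil,\qquad\eta=\eps^2/\log^2(1/\eps),\qquad h=\min\{\psi(2L),\ c\eta L^{1-d}\}.
\]
By \eqref{eq:count} and \eqref{eq:mu}, we can choose $c$ so that $\mu(T)\le\eta$. For fixed combs, the state $x'$ associated with $\al'$ satisfies
\[
x'_t-x_t=\int_0^t\left(b(X'_s,\vec\al'_s)-b_{\theta(s)}\right)ds+\int_0^t(b_{\theta(s)}-b_s)\,ds+\int_0^t\left(\sigma(X_s')-\sigma(X_s)\right)dw_s .
\]
By \eqref{eq:compare}, Doob's inequality and Gronwall's lemma, $\bE\|X_T'-X_T\|_\infty^2\le C(|\cB|^2+h+\Gamma)$. Hence
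\[
J(\al')\le J(\al)+Ce,\qquad e=|\cB|+\sqrt h+\sqrt\Gamma .
\]
Applying \eqref{eq:max} for each Brownian path gives $\Ec[e]\le C\eps$. By Markov's inequality and Lemma \ref{lem:comb}(b), some realization of the combs has $e\le3C\eps$ and at most $6T/h$ jumps. It remains to divide $\eps$ by a constant.
\end{proof}

\begin{remark}[Additive Delays]
Suppose that $b$ and $f$ are sums of terms satisfying \eqref{eq:ass}, each involving only one of $\al_t,\al_{t-\tau_1},\dots,\al_{t-\tau_m}$. The example solved in \cite{Sap} has this additive form. Then \eqref{eq:equiv} is not needed: use a comb with one tooth, and apply Lemma \ref{lem:var} to each term $s\mapsto b_i(X_{s+\tau_i},\al_s)$ on the shifted interval. In class $1$ this gives $N(\eps)\le C\eps^{-2}\log^2(1/\eps)$ for any delays. The arithmetic therefore matters only when different delayed values interact.
\end{remark}

\subsection{Controlled Volatility}\label{sec:vol}

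The integrals $\int\sigma_{\theta(s)}dw_s$ and $\int\sigma_sdw_s$ need not be close, although their quadratic variations are. We therefore drive the new state by a second Brownian motion $w'$ and build $w$ from it. A small Gaussian buffer supplies the increments of the old martingale and is refilled by the new one. Completing a martingale increment to an exact Gaussian is a device from martingale central limit theory, see for instance \cite{EMZ}. The buffer plays the part of the mollification in \cite{Kry,JPR}.

Let $L\ge2$, $\Delta=T/L$, $t_j=j\Delta$ and $I_j=[t_j,t_{j+1})$ for $0\le j<L$. Fix the combs. We regard $\al$, $x$, $\sigma_s$ and $M_t=\int_0^t\sigma_sdw_s$ as Borel functionals of the Brownian path, and set
\[
a_s=\sigma_s\sigma_s^T,\qquad Q_j=\int_{I_j}a_s\,ds,\qquad Q'_j=\int_{I_j}a_{\theta(s)}\,ds .
\]

\begin{lemma}[Look-Ahead Coupling]\label{lem:coupling}
On some probability space there are processes $w,w'$, each with Wiener law, and a random element $\Xi$ independent of $w'$, with the following properties. Let $\cH_t$ be generated by $\Xi$ and $W'_t$. Then $W_{t_{j+1}}$ is $\cH_{t_j}$-measurable for every $j$, and $M_t'=\int_0^t\sigma_{\theta(s)}(w)\,dw'_s$ satisfies
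\[
\bE\sup_{t\le T}|M'_t-M_t(w)|^2\le C(\Delta\log L+\Psi),\qquad
\Psi=\sum_j\bE\left|(Q_j')^{1/2}-Q_j^{1/2}\right|^2 .
\]
\end{lemma}

\begin{proof}
First work on the original space, enlarged by an independent standard Gaussian vector $\zeta_j\in\bR^n$. Since $Q_j\le K^2\Delta\,\Id$, we can define
\[
S_j=M_{t_{j+1}}-M_{t_j}+(K^2\Delta\,\Id-Q_j)^{1/2}\zeta_j .
\]
For $\lambda\in\bR^n$, integrating out $\zeta_j$ and using the exponential martingale gives
\[
\bE[e^{i\lambda\cdot S_j}\mid\cF_{t_j}]
=e^{-K^2\Delta|\lambda|^2/2}\,\bE\left[e^{i\lambda\cdot(M_{t_{j+1}}-M_{t_j})+\lambda^TQ_j\lambda/2}\,\Big|\,\cF_{t_j}\right]
=e^{-K^2\Delta|\lambda|^2/2}.
\]
Thus $S_j$ has law $\mathcal N(0,K^2\Delta\,\Id)$ and is independent of $W_{t_j}$. Let $\mathsf K_j$ be a regular conditional law of $(W_{t_{j+1}},\zeta_j)$ given $(W_{t_j},S_j)$.

Now take, all independent, a Brownian motion $w'$, a vector $R_0\sim\mathcal N(0,K^2\Delta\,\Id)$, uniform variables $U_j$ and standard Gaussian vectors $G_j$. Put $\Xi=(R_0,(U_j,G_j)_j)$. Let $\cG_j$ be generated by $R_0$, $(U_i,G_i)_{i<j}$ and $W'_{t_j}$. We construct inductively a $\cG_j$-measurable pair $(W_{t_j},R_j)$ with the law of $(W_{t_j},S_j)$. For $j=0$ we already have it.

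Given this pair, use $U_j$ to draw $(W_{t_{j+1}},\zeta_j)$ from $\mathsf K_j(\,\cdot\mid W_{t_j},R_j)$. Then $W_{t_{j+1}}$ extends $W_{t_j}$ and has Wiener law, $\zeta_j$ is a standard Gaussian vector independent of it, and
\[
R_j=M_{t_{j+1}}-M_{t_j}+(K^2\Delta\,\Id-Q_j)^{1/2}\zeta_j\quad\text{a.s.}
\]
The integrand of $M'$ on $I_j$ is now known. Given $\cG_j$ and $U_j$, the increment of $M'$ over $I_j$ therefore has law $\mathcal N(0,Q_j')$. Applying the pseudoinverse of $(Q_j')^{1/2}$ and adding the projection of $G_j$ on $\ker Q_j'$, we can write
\[
M'_{t_{j+1}}-M'_{t_j}=(Q_j')^{1/2}\zeta_j' .
\]
Here $\zeta_j'$ is standard Gaussian, $\cG_{j+1}$-measurable, and independent of $(\cG_j,U_j)$. Define
\[
R_{j+1}=(K^2\Delta\,\Id-Q_j)^{1/2}\zeta_j+Q_j^{1/2}\zeta_j' .
\]
Given $W_{t_{j+1}}$, the vectors $\zeta_j,\zeta_j'$ are independent standard Gaussians, so $R_{j+1}$ has conditional law $\mathcal N(0,K^2\Delta\,\Id)$. This completes the induction.

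The last three displays give
\[
M'_{t_j}-M_{t_j}=R_j-R_0+\sum_{i<j}\left((Q_i')^{1/2}-Q_i^{1/2}\right)\zeta_i' .
\]
The sum is a $(\cG_j)$-martingale, so its maximum has second moment at most $4\Psi$. The vectors $R_j$, and the oscillations of $M$ and $M'$ on each $I_j$, have Gaussian tails at scale $\sqrt\Delta$. By a union bound, their maximum has second moment at most $C\Delta\log L$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
We have $\Ec[\Psi]\le CL\,\mu(T/L)$.
\end{lemma}

\begin{proof}
For $y,z\ge0$,
\[
(\sqrt z-\sqrt y)^2\le h+\frac{2(z-y)^2}{y+h}.
\]
Indeed, if $y\ge h$, the left side is at most $(z-y)^2/y$. If $y<h$, it is at most $|z-y|\le h+(z-y)^2/(4h)$. Apply this to the eigenvalues $z_i$ of $Q'_j$ and $y_l$ of $Q_j$, multiply by the squared inner product of the corresponding unit eigenvectors, and sum. We obtain
\[
\left|(Q_j')^{1/2}-Q_j^{1/2}\right|^2\le nh+2\left|(Q_j'-Q_j)(Q_j+h\,\Id)^{-1/2}\right|^2 .
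\]
Fix the Brownian path and let $\phi_s=a_s(Q_j+h\,\Id)^{-1/2}$. Since $a_s^2\le K^2a_s$,
\[
\int_{I_j+[-h,0]}|\phi_s|^2ds\le K^2\int_{I_j+[-h,0]}\mathrm{trace}\left(a_s(Q_j+h\,\Id)^{-1}\right)ds\le K^2(n+K^2).
\]
By \eqref{eq:var} and $h\le\mu(\Delta)$, each of the $L$ terms of $\Ec[\Psi]$ is at most $C\mu(\Delta)$.
\end{proof}

\begin{theorem}\label{thm:vol}
Consider a problem of class $2$. For every integer $L\ge2$, there is a step control with cost at most $V+CL^{-1/2}\log L$ whose jumps lie in a deterministic set of at most
\[
6T\max\left\{\frac1{\psi(2L)},\ L^2P\left(2L,\frac{T+1}L\right)\right\}
\]
points.
\end{theorem}

\begin{proof}
Let $1/h$ be the maximum in the statement. Then $h\le L^{-2}$, and \eqref{eq:mu} gives $\mu(T/L)\le L^{-2}$ and $\mu(T)\le1/L$. Take $\al$ with $J(\al)\le V+1/L$, fix the combs, and work on the space of Lemma \ref{lem:coupling}.

Both $x(w)$ and $\al'_t=\al_{\theta(t)}(w)$ are adapted to $(\cH_t)$, and $w'$ is an $(\cH_t)$-Brownian motion. Let $x'$ solve \eqref{eq:sde} with control $\al'$ and noise $w'$. Then
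\begin{align*}
x_t'-x_t={}&\int_0^t\left(b(X_s',\vec\al'_s)-b_{\theta(s)}\right)ds+\int_0^t\left(\sigma(X_s',\vec\al'_s)-\sigma_{\theta(s)}\right)dw'_s\\
&+\int_0^t(b_{\theta(s)}-b_s)\,ds+M_t'-M_t .
\end{align*}
By \eqref{eq:compare}, Lemma \ref{lem:coupling}, Doob's inequality and Gronwall's lemma,
\[
\bE[g(X_T')]\le J(\al)+Ce,\qquad e^2=|\cB|+h+\Gamma+\Delta\log L+\Psi .
\]
Estimate \eqref{eq:max} with $\eta=1/L$ and Lemma \ref{lem:sqrt} give $\Ec[e^2]\le CL^{-1}\log^2L$. As before, some realization of the combs has $e\le CL^{-1/2}\log L$ and at most $6T/h$ jumps.

It remains to remove the extra randomness. On each interval of constancy of $\theta$, the value of $\al'$ is a Borel function of $\Xi$ and of the path of $w'$ up to the start of the interval. Freezing $\Xi$ therefore gives a step control adapted to $w'$ alone, with the same possible switching times. By independence and strong uniqueness for \eqref{eq:sde}, $\bE[g(X'_T)]$ is the average of the costs of these controls. One of them costs no more than the average.
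\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For any delays and $\gamma\in\{1,2\}$, there is a problem of class $\gamma$, with $T=5\tau$ and $\cA=\bZ^{d+1}$, such that, for all small $\eps>0$,
\[
N(\eps)\ge\underline N_\gamma(\eps):=c\left(\frac{\eps^{-\gamma(d-1)-2}}{\log^8(1/\eps)}+\frac1{\psi(c\eps^{-\gamma})}\right).
\]
\end{theorem}

For $\gamma=1$, this matches Theorem \ref{thm:drift} at every small $\eps$, up to logarithms and the constant inside $\psi$. Since $\cA$ is a lattice, the coefficients are Lipschitz in the control as well, and every c\`adl\`ag control is a step control. The problem has two ingredients.

\medskip\noindent\emph{A rule.} The last coordinate $u_t$ of $\al_t\in\bZ^d\times\bZ$ is called its \emph{label}. We would like the control to obey
\begin{equation}\label{eq:rule}
\al_t=\al_{t-\tau_i}+(k_i,0)\qquad\text{for all }i.
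\end{equation}
Let $F(\vec\al_t)$ be the indicator that \eqref{eq:rule} fails, and put
\[
\ell(t)=\min\{1,(t/\tau-1)^+\},\qquad D=\int_{2\tau}^{5\tau}F(\vec\al_t)\,dt .
\]

\medskip\noindent\emph{A random test of the labels.} Let $I=[3\tau,7\tau/2]$, and let $\rho$ be a Lipschitz probability density on $\bR$ supported in $I$. Choose disjoint intervals $[\mathsf s_l,\mathsf s_l']\subset[7\tau/2,4\tau]$ of length $c/l^2$, for $l\ge1$. With $\Phi$ the normal distribution function, define for a scalar path $Y$
\[
\xi_l(Y)=\exp\left(2\pi i\,\Phi\left(\frac{y_{\mathsf s_l'}-y_{\mathsf s_l}}{\sqrt{\mathsf s_l'-\mathsf s_l}}\right)\right).
\]
The functional $\xi_l$ is $Cl$-Lipschitz. Under Wiener measure, the $\xi_l$ are independent and uniform on the unit circle. For an integer $v\ge1$, let $(v_l)_{l\ge1}$ and $(v_l')_{l\ge1}$ be the binary digits of $v$ and $v^2$, starting from the least significant, and set
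\[
\chi_v=\prod_l\xi_{2l-1}^{v_l}\,\xi_{2l}^{v_l'} .
\]
These functionals are orthonormal, and $\chi_v$ is $Cr^2$-Lipschitz if $r\ge1$ and $v<2^{r+1}$.

The mean of $\chi_v\chi_{v'}\overline{\chi_z\chi_{z'}}$ vanishes unless $v+v'=z+z'$ and $v^2+v'^2=z^2+z'^2$, that is, unless $\{v,v'\}=\{z,z'\}$. This is the construction of Sidon sets in \cite{ET}. Hence $\|\sum c_v\chi_v\|_{L^4}^4\le2\|\sum c_v\chi_v\|_{L^2}^4$ for summable coefficients, and H\"older's inequality gives
\begin{equation}\label{eq:sidon}
\frac1{\sqrt2}\Big(\sum|c_v|^2\Big)^{1/2}\le\bE\Big|\sum c_v\chi_v\Big|\le\Big(\sum|c_v|^2\Big)^{1/2}.
\end{equation}
The test is
\[
\mathsf T(Y,u)=\sum_{r\ge1}r^{-4}\sum_{v=2^r}^{2^{r+1}-1}\left(1_{\{u\in v+2^r\bZ\}}-2^{-r}\right)\chi_v(Y).
\]
The coefficients of each inner sum have $\ell^1$ norm at most $2$. Thus $\mathsf T$ is bounded and Lipschitz in $Y$, uniformly in $u$.

\medskip\noindent\emph{The problem.} Let $w$ be scalar. The state $(x^1,x^2,x^3)\in\bR\times\mathbb C\times\bR$ starts at zero and follows
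\[
dx^1_t=dw_t,\qquad dx_t^2=\rho(t-\tau)\,\mathsf T(X^1_t,u_{t-\tau})\,dt,\qquad
dx_t^3=\begin{cases}\ell(t)F(\vec\al_t)\,dt,&\gamma=1,\\ \ell(t)F(\vec\al_t)\,dw_t,&\gamma=2.\end{cases}
\]
The drift of $x^2$ is zero for $t\le4\tau$, so it is well defined and satisfies \eqref{eq:ass}. The costs are $f=0$ and $g(X_T)=|x_T^2|+\sup_t|x_t^3|$.

Let $\lambda$ be the image of $\rho(t)\,dt$ under $t\mapsto u_t$, and define $\Theta\ge0$ by
\[
\Theta^2=\sum_{r\ge1}r^{-8}\sum_{v=2^r}^{2^{r+1}-1}\left(\lambda(v+2^r\bZ)-2^{-r}\right)^2 .
\]
We have $x_T^2=\int\mathsf T(W_T,u)\,\lambda(du)$. The measure $\lambda$ is $\cF_{7\tau/2}$-measurable, hence independent of the $\chi_v(W_T)$. By \eqref{eq:sidon}, $\bE[\Theta]/\sqrt2\le\bE|x_T^2|\le\bE[\Theta]$. Using the Burkholder--Davis--Gundy inequality when $\gamma=2$, we obtain
\begin{equation}\label{eq:coercive}
J(\al)\ge c\,\bE\left[\Theta+D^{1/\gamma}\right].
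\end{equation}

\begin{lemma}\label{lem:zero}
This problem has value $V=0$.
\end{lemma}

\begin{proof}
Take the combs of Section \ref{sec:combs} and independent labels $u^1,u^2,\dots$, uniform on $\{1,\dots,2^R\}$. For each realization, $\al_t=(\kappa(t),u^{\iota(t)})$, $t\ge0$, is a deterministic control. We average over the combs and the labels.

By Lemma \ref{lem:comb}(c), the mean of $\int_0^T\ell(t)F(\vec\al_t)\,dt$ is at most $C/L$. The mean of $\bE\sup_t|x^3_t|$ is therefore at most $CL^{-1/\gamma}$. For $r\le R$, the inner sum in $\Theta^2$ has mean at most $\Ec\sum_j(\int_{E_j}\rho)^2\le C\mu(T)$. For $r>R$, it is at most $1$. Hence
\[
0\le V\le CL^{-1/\gamma}+C\left(hL^{d-1}+R^{-7}\right)^{1/2}.
\]
Let $h\to0$ and $R\to\infty$, and then $L\to\infty$.
\end{proof}

The next lemma is deterministic. It shows that obeying the rule forces a jump at the scale $\psi(L)$ and costs $L^{d-1}$ jumps per label, while passing the test requires many labels.

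\begin{lemma}\label{lem:path}
There is $c>0$ with the following property. Let $\al$ be a step path with $\sn$ jumps in $(2\tau,5\tau]$, and let $L\ge|k_m|_\infty$ satisfy $LD\le c$. Then $\sn\ge c/\psi(L)$. Moreover, there is an integer $\mathsf m\ge1$ such that
\[
\sn+1\ge cL^{d-1}\mathsf m\qquad\text{and}\qquad\Theta\ge\frac1{4\sqrt{\mathsf m}\,\log_2^4(8\mathsf m)} .
\]
\end{lemma}

\begin{proof}
Let $S=\{k\in B_L:|k\cdot\omega|\le\tau\}$. We first show that
\begin{equation}\label{eq:walk}
|\{t\in I:\al_{t+k\cdot\omega}\ne\al_t+(k,0)\}|\le CLD\qquad\text{for }k\in S.
\end{equation}
Write $k$ as a sum of at most $CL$ vectors $\pm k_i$. Order the corresponding steps $\pm\tau_i$ as follows. While steps of both signs remain, take a negative step if the partial sum is nonnegative, and a positive step otherwise. After that, the partial sums move monotonically to $k\cdot\omega$. They all lie in $[-\tau,\tau]$, so the walk started at $t\in I$ stays in $[2\tau,5\tau]$. If $t$ belongs to the set in \eqref{eq:walk}, the rule fails at the larger endpoint of some step. For each step, this happens on a set of $t$ of measure at most $D$, which proves \eqref{eq:walk}.

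Take $k$ attaining $\psi(L)$. It belongs to $S$, because $L\ge|k_m|_\infty$. If $c$ is small, \eqref{eq:walk} shows that $\al_{t+k\cdot\omega}\ne\al_t$ on at least half of $I$. On the other hand, this can only happen on a set of measure at most $\sn\,\psi(L)$. The first claim follows.

Call $t\in I$ \emph{good} if $\al_{t+k\cdot\omega}=\al_t+(k,0)$ for at least half of the $k\in S$. If $c$ is small, \eqref{eq:walk} and Markov's inequality show that the good times have $\rho$-mass at least $1/2$. Let $\mathsf m$ be the number of labels that occur at good times. Each of them occurs in at least $\#S/2$ distinct values of $\al$ on $[2\tau,5\tau]$. By \eqref{eq:count},
\[
\sn+1\ge\mathsf m\,\#S/2\ge cL^{d-1}\mathsf m .
\]
Finally, choose $r$ with $4\mathsf m\le2^r<8\mathsf m$. These labels lie in at most $\mathsf m$ residue classes modulo $2^r$. Together, the classes have $\lambda$-mass at least $1/2$ and uniform mass at most $1/4$. By the Cauchy--Schwarz inequality, the $r$th inner sum in $\Theta^2$ is at least $1/(16\mathsf m)$.
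\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\al$ be an $\eps$-optimal step control. By Lemma \ref{lem:zero} and \eqref{eq:coercive}, with probability at least $1/2$ we have $\Theta\le C\eps$ and $D\le C\eps^\gamma$. On this event, Lemma \ref{lem:path} applies with $L=c\eps^{-\gamma}$. Its last inequality gives $\mathsf m\ge c\eps^{-2}/\log^8(1/\eps)$. Hence, with probability at least $1/2$,
\begin{equation}\label{eq:event}
D\le C\eps^\gamma\quad\text{and}\quad\al\text{ has at least }2\underline N_\gamma(\eps)\text{ jumps in }(2\tau,5\tau],
\end{equation}
provided the constant in $\underline N_\gamma$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:lower} gives $s_\gamma\ge\max\{\gamma(d-1)+2,\gamma\nu\}$. These are the stated lower bounds, and they settle the case $\nu=\infty$.

Let $\nu<\nu'<\infty$. Theorem \ref{thm:drift} gives $s_1\le\max\{d+1,\nu'\}$. By Lemma \ref{lem:slab}, Theorem \ref{thm:vol} reaches accuracy $CL^{-1/2}\log L$ with at most $C(L^{\nu'}+L^d+L^{\vartheta(\nu')})$ switches, where
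\[
\vartheta(y)=d+1-\frac{2(d-1)}{y+1}.
\]
Letting $\nu'\downarrow\nu$ proves both upper bounds.

The function $\vartheta$ is nondecreasing, with $\vartheta'\le1$ on $[d,\infty)$. If $d\ge3$, then $\vartheta(d)\le d$, so $\vartheta(\nu)\le\max\{d,\nu\}$. If $d=2$, then $\vartheta(1)=2$, and $\vartheta(\nu)\le\nu$ for $\nu\ge1+\sqrt2$.
\end{proof}

\begin{remark}[Compact Action Sets]
The same lower bounds on $s_\gamma$ hold with $\cA$ compact and coefficients continuous in the control. Replace $\bZ$ by the $2$-adic integers, so that $\cA$ is homeomorphic to a Cantor subset of $\bR$. Replace $F$ by $1/R_*$, where $R_*\le\infty$ is the least $R$ for which \eqref{eq:rule} fails modulo $2^R$. The value is still zero.

Given $\eps$, reduce the control modulo $2^R$, with $R=\lceil3\log_2(1/\eps)\rceil$. The reduced control has no more jumps, and it breaks the rule in $[2\tau,5\tau]$ on a set of measure at most $RD$. The proof of Lemma \ref{lem:path} applies to it with $L=c\eps^{-\gamma}/R$. The last step requires $8\mathsf m\le2^R$, but otherwise $\mathsf m\ge\eps^{-3}/8$ already. Only logarithmic factors in $L$ are lost.
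\end{remark}

\subsubsection{Finitely Many Actions}

The term $1/\psi$ is already present in a deterministic problem without state, where it gives the exact order. Let $\cA=\{0,1\}^d$, $T=5\tau$ and $b=\sigma=g=0$. Let the running cost be $\ell(t)$ if
\[
\al_t\not\equiv\al_{t-\tau_i}+k_i\pmod2\quad\text{for some }i,
\]
and zero otherwise.

\begin{proposition}
For this problem, $V=0$ and, for all small $\eps>0$,
\[
\frac c{\psi(c/\eps)}\le N(\eps)\le\frac C{\psi(C/\eps)} .
\]
\end{proposition}

\begin{proof}
Take $\al=\kappa\bmod2$ with $h=\min\{1,\psi(2L)\}$. By Lemma \ref{lem:comb} and Markov's inequality, some realization has cost at most $C/L$ and at most $6T/h$ jumps. This gives $V=0$ and the upper bound.

A vector $k$ attaining $\psi(L)$ is nonzero modulo $2$, since otherwise $k/2$ would do better. The proof of the first claim of Lemma \ref{lem:path} therefore works modulo $2$. An $\eps$-optimal control has $D\le2\eps$ with probability at least $1/2$, and we take $L=c/\eps$.
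\end{proof}

For the delays $1,\sqrt2,\sqrt3$, this problem needs $\eps^{-2+o(1)}$ switches. For two delays with a Liouville ratio, $N(\eps)$ is not bounded by any power of $1/\eps$.

\subsection{Uniform Time Grids}\label{sec:grid}

In this section $h$ denotes a mesh. Let $V_h$ be the infimum of $J$ over controls that are constant on each interval $[lh,(l+1)h)$. Let $\beta_\gamma$ be the supremum of the $\beta\ge0$ such that $V_h-V=O(h^\beta)$, as $h\to0$ through all positive values, for every problem of class $\gamma$ with the given delays.

\begin{corollary}
With the convention $1/\infty=0$, for every finite set of delays,
\[
\beta_1=\frac1{1+\max\{d+1,\nu\}} .
\]
If $d\ge3$, or if $d=2$ and $\nu\notin(1,1+\sqrt2)$, then also
\[
\beta_2=\frac1{2+2\max\{d,\nu\}} .
\]
\end{corollary}

\begin{proof}
In both cases the claim is $\beta_\gamma=1/(s_\gamma+\gamma)$.

Let $s>s_\gamma$. For small $\eps$, Theorem \ref{thm:main} provides an $\eps$-optimal control $\al$ with at most $\eps^{-s}$ deterministic switching times. Replacing $\al_t$ by $\al_{h\lfloor t/h\rfloor}$ changes $\vec\al$ only on a deterministic set of measure at most $(m+1)\eps^{-s}h$. By Doob's inequality and Gronwall's lemma, the cost changes by at most $C(\eps^{-s}h)^{1/\gamma}$. The choice $\eps=h^{1/(s+\gamma)}$ gives $\beta_\gamma\ge1/(s+\gamma)$.

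Conversely, suppose that $V_h\le Ch^\beta$, with $\beta>0$, for the problem of Theorem \ref{thm:lower}. Take $h=h_j=\tau_1/(j+\frac12)$ and a grid control with cost at most $\eps_j=2Ch_j^\beta$. The delayed value $\al_{t-\tau_1}$ is constant on each interval $[lh-h/2,lh+h/2)$. If $\al$ jumps at $lh$, the rule \eqref{eq:rule} therefore fails on at least one half of this interval. The number of jumps in $(2\tau,5\tau]$ is thus at most $2+2D/h$. By \eqref{eq:event},
\[
\underline N_\gamma(\eps_j)\le1+C\eps_j^{\gamma-1/\beta}.
\]
Since $\psi$ is monotone and $\eps_{j+1}/\eps_j\to1$, we have
\[
\limsup_{j\to\infty}\frac{\log\underline N_\gamma(\eps_j)}{\log(1/\eps_j)}=\max\{\gamma(d-1)+2,\gamma\nu\}=s_\gamma>0 .
\]
Hence $s_\gamma\le1/\beta-\gamma$.
\end{proof}

\section{Conclusions}

For pointwise delays and coefficients satisfying \eqref{eq:ass}, restricting to the c\`adl\`ag controls of \cite{Sap} leaves the value unchanged. The number of switches needed to approach that value is governed by the rank and the Diophantine exponent of the delays. For typical delays, each additional one multiplies the worst-case number by about $1/\eps$. With controlled volatility, each delay beyond the second multiplies it by about $1/\eps^2$.

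Two questions remain open. For controlled volatility, we have only the bounds \eqref{eq:s2} when $d=1$, where they read $2\le s_2\le4$, and when $d=2$ and $1<\nu<1+\sqrt2$. Moreover, our examples attaining the exponents $d+1$ and $2d$ use infinitely many actions and path-dependence in the state. For finite action sets and uncontrolled volatility, our results place the exponent between $\nu$ and $\max\{d+1,\nu\}$, which determines it only when $\nu\ge d+1$.

\end{document}
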